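# SUPPORT BOUNDARIES WITH INFINITELY MANY CORNERS: SHARP RATES FOR A FIXED SUPPORT AT MOST INTENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cheng and Hall showed that a fixed planar support boundary, with finitely many corners, no cusps and bounded curvature elsewhere, can be estimated from Poisson data of intensity $\nu$ at the Hausdorff rate $(\nu^{-1}\log\nu)^{2/3}$. We determine what survives without finiteness. If corners may accumulate at one point then, however fast their angles decrease, no rate faster than $(\nu^{-1}\log\nu)^{1/2}$ holds for every boundary and all large $\nu$. More is possible at most intensities, that is, outside a set of arbitrarily small logarithmic density that depends on the support. Assume a known lower bound for the intensity on the support. For planar boundaries with finite total curvature and a known local Lipschitz constant, the best rate at most intensities is $\nu^{-1/2}$. For arbitrary convex bodies in $d\ge2$ dimensions it is
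$$\Big(\frac{\log\log\nu}{\nu\log\nu}\Big)^{1/d}.$$
Thus one estimator beats the minimax lower bound $\nu^{-1/d}$ at every convex body, for most $\nu$. We show that the exceptional intensities cannot be removed.

KEYWORDS. Convex body, corner, Hausdorff distance, individual lower bound, logarithmic density, superefficiency, support, total curvature.

SHORT TITLE. Infinitely many corners.

## 1. Introduction

Few data fall near a convex corner of a support. If points are scattered in the plane with intensity $\nu$, the one nearest the corner is at distance about $\nu^{-1/2}$, and an estimator that merely envelops the data errs by that amount. Cheng and Hall (2006) overcame this by extrapolating along the two arcs that meet at the corner. They obtained the rate $(\nu^{-1}\log\nu)^{2/3}$, which is optimal even for smooth boundaries.

They point out that their theorem concerns a single boundary with finitely many corners, and they attribute to finiteness their gain over methods that assume only a Hölder condition. No such theorem holds uniformly when corners can be arbitrarily close, because a corner cannot be told from one whose tip has been cut off at depth $\nu^{-1/2}$. That argument says nothing about a fixed boundary, however, since any given cut eventually becomes visible. To defeat extrapolation persistently, a fixed boundary must hide a new feature at every scale, and it may have only a finite amount of curvature to spend.

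We find how far extrapolation can go in this situation. First, finiteness cannot be replaced by any decay condition on the angles of the corners (Theorem 3.1). Secondly, for planar boundaries of finite total curvature with a known Lipschitz constant, the rate $\nu^{-1/2}$ is attainable at most intensities, and no faster rate is (Theorem 3.2). The same estimator retains the rate of Cheng and Hall when the corners are finite in number and curvature is bounded between them. Thirdly, for convex bodies in $\mathbb R^d$ the best rate at most intensities is $\{\log\log\nu/(\nu\log\nu)\}^{1/d}$ (Theorem 3.3). This is our main result, and it needs no geometric assumption beyond convexity. "Most" is defined in section 3.2, and the upper bounds assume a known lower bound for the intensity.

Minimax theory for smooth boundaries is given by Korostelev and Tsybakov (1993) and Aamari, Aaron and Levrard (2023). Kim and Ohn (2026) treat piecewise smooth boundaries in an image model. The rate $(\nu^{-1}\log\nu)^{1/2}$ is available from Lipschitz continuity alone; see Korostelev and Tsybakov (1993) and Cuevas and Rodríguez-Casal (2004).

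For a general convex support, the convex hull has Hausdorff error $O\{(\nu^{-1}\log\nu)^{1/d}\}$. At a polytope its error is of order $\nu^{-1/d}$, and no estimator improves on that order uniformly over convex bodies. See Korostelev, Simar and Tsybakov (1995), Dümbgen and Walther (1996), Bräker, Hsing and Bingham (1998) and Brunel (2019). Brunel (2016) adapts to polytopes under symmetric-difference loss, and Cai, Guntuboyina and Wei (2018) study performance at individual convex sets when the support function is observed with noise. We know of no earlier estimator that improves on $\nu^{-1/d}$ at every convex support, nor of a sharp limit to such improvement.

Several of our devices have precedents. Random parameters with a feature at each scale were used for individual lower bounds by Birgé (1986) and Antos, Györfi and Kohler (2000). Nonparametric superefficiency was studied by Brown, Low and Zhao (1997) and Barron and Hengartner (1998). Choosing the simplest member of a confidence set is in the spirit of Donoho (1988). The principle that a bounded monotone quantity forces conical structure at most scales underlies the quantitative stratification of Cheeger and Naber (2013). Our sets of directions with comparable caps are dual versions of the Macbeath regions used by Bárány and Larman (1988), and Lemma 6.4 uses a touching argument of the kind familiar from Aleksandrov's maximum principle.

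## 2. Methodology

**2.1. Overview.** We observe a Poisson process $\mathcal X=\{X_1,X_2,\dots\}$ in $\mathbb R^d$, with intensity $\nu f$ and compact support $S$. Here $\nu\ge16$ is a known integer. An estimator is a nonempty compact set $\widehat\Gamma_\nu$, depending measurably on $\mathcal X$. Its error is the Hausdorff distance $D_\nu=d_H(\widehat\Gamma_\nu,\partial S)$. We write $|\cdot|$ for both volume and Euclidean norm.

Our two estimators serve to show that the lower bounds are sharp, and we make no claim of computational efficiency. Each is specified by a rule declaring certain compact sets *plausible* given the data, and by deterministic classes of sets $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$. In both cases plausibility is an open condition in the separable metric $d_H(S,S')+d_H(\partial S,\partial S')$.

List a countable dense subset of each $\mathcal A_i$. Find the first list that has a plausible member, and let $\widehat\Gamma_\nu$ be the boundary of its first plausible member. If there is none, put $\widehat\Gamma_\nu=\{0\}$. This rule is measurable, and openness gives the following property.

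(P) If $S$ is plausible and $S\in\mathcal A_i$, then $\widehat\Gamma_\nu$ is the boundary of a plausible member of $\mathcal A_i$.

**2.2. Planar boundaries.** Given $\Lambda\ge1$ and $\lambda>0$, put
$$v=B_1\nu^{-1}\log\nu,\qquad B_1=20(12+\lambda).$$
Call $S$ plausible if its interior contains $\mathcal X$, and every compact convex subset of $S$ with area at least $v$ has a data point in its interior. The first requirement is clearly open. The second is open by Blaschke's selection theorem.

A *wedge function* is one that, in some Cartesian system, has the form $\omega(x,y)=y-\gamma(x)$, where $\gamma$ is $\Lambda$-Lipschitz and piecewise linear with at most one knot. Say that $S$ is *$r$-regular* if, for every disc of radius $\ell=v/r$, there is a wedge function $\omega$ such that
$$\{\omega<-r\}\subseteq S\subseteq\{\omega\le r\}\quad\text{within the disc.}$$
This condition weakens as $r$ increases. Let $\mathcal A_i$ be the class of nonempty compact sets that are $2^iv$-regular.

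**2.3. Convex supports.** A convex body is a compact convex set with nonempty interior. For such a set $K$, let $h_K(u)=\max_{y\in K}\langle u,y\rangle$, and define the cap of height $s$ and its volume by
$$\mathcal C_K(u,s)=\{y\in K:\langle u,y\rangle\ge h_K(u)-s\},\qquad V_K(u,s)=|\mathcal C_K(u,s)|.$$
The vector $u$ need not have unit length. Put
$$v=B_2\nu^{-1}\log\log\nu,\qquad r=(v/\log\nu)^{1/d},\qquad B_2=2\cdot6^d. \tag{2.1}$$
Call $K$ plausible if $\mathcal X$ is nonempty and interior to $K$, and if for each unit vector $u$ the number $s=h_K(u)-\max_i\langle u,X_i\rangle$ satisfies $s<r$ or $V_K(u,s)<v$. This condition is open, by continuity and compactness of the sphere.

Call two convex bodies $K,L$ *confusable* if, for each unit vector $u$ with $s=|h_K(u)-h_L(u)|\ge r$, the body with the larger support function at $u$ has $V(u,s)\le v$. Any two plausible bodies are confusable, since both contain the data. Say that $L$ *overhangs* $K$ if $\max_{|u|=1}\{h_L(u)-h_K(u)\}=d_H(K,L)$, and define
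$$R_\nu(K)=\sup\{d_H(K,L):\ L\text{ is confusable with }K\text{ and overhangs }K\}.$$
This measures the longest tip that might be missing from $K$. Since $d_H(K,L)=\max_{|u|=1}|h_K(u)-h_L(u)|$, one of any two bodies overhangs the other. Hence
$$d_H(K,L)\le\max\{R_\nu(K),R_\nu(L)\}\quad\text{for plausible }K,L. \tag{2.2}$$
Let $\mathcal A_i$ be the class of convex bodies with $R_\nu(K)\le2^ir$.

## 3. Theoretical properties

**3.1. Regularity conditions.** For upper bounds we assume that

> $f$ is integrable, vanishes outside $S$, and satisfies $f\ge1$ on $S$. $\quad(\mathrm C_f)$

Any other known positive lower bound can be accommodated by rescaling space. No smoothness of $f$ is required. In all lower bounds $f$ is the indicator of $S$.

Let $\mathcal B(\Lambda)$ be the class of nonempty compact planar sets $S$ such that, near each boundary point and in a suitable Cartesian system, $S$ coincides with $\{y\le g(x)\}$. Here $g:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz and $g''$ is a finite signed measure. Thus $\partial S$ has finite total curvature, and $\Lambda$ limits the sharpness of its corners. These may be convex or concave, and may be dense in $\partial S$. A region bounded by a simple closed curve of the type treated by Cheng and Hall belongs to $\mathcal B(\Lambda)$ for large $\Lambda$.

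**3.2. Defining "most".** Given tolerances $\epsilon_\nu>0$, put
$$\Pi_N(\epsilon_\nu)=\frac1{\log N}\sum_{\nu=16}^N\frac1\nu\,P(D_\nu>\epsilon_\nu).$$
This averages the probability of failure, giving equal weight to each doubling of the intensity. The support stays fixed as $N\to\infty$.

The upper logarithmic density of a set $E$ of integers is $\limsup_N(\log N)^{-1}\sum_{\nu\in E,\,\nu\le N}\nu^{-1}$. If $\limsup_N\Pi_N(\epsilon_\nu)\le\eta^2$ then, by Markov's inequality, $P(D_\nu\le\epsilon_\nu)\ge1-\eta$ outside a set of upper logarithmic density at most $\eta$. We say that the rate $\epsilon_\nu$ holds *at most intensities* if $\limsup_N\Pi_N(M\epsilon_\nu)\to0$ as $M\to\infty$.

**3.3. Main results.** By a stadium we mean the set of points within distance 1 of a line segment.

**Theorem 3.1.** *Let $\theta_1,\theta_2,\dots$ be any positive numbers, and let $0<\delta_\nu\to0$. For every estimator there is a set $S\in\mathcal B(1)$ such that*
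$$\limsup_{\nu\to\infty}P\{D_\nu>\delta_\nu(\nu^{-1}\log\nu)^{1/2}\}=1.$$
*The set is a stadium from which disjoint triangular notches, accumulating at a single point, have been removed. The three turning angles of the $j$th notch are at most $\theta_j$ in absolute value.*

So once infinitely many corners are allowed, smoothness between them gives no improvement on the Lipschitz rate that is valid for all large $\nu$. At most intensities there is an improvement.

**Theorem 3.2.** (a) *Let $S\in\mathcal B(\Lambda)$ and assume $(\mathrm C_f)$. There is a constant $C=C(S,\Lambda,\lambda)$ such that the estimator of section 2.2 satisfies, for all $M>0$,*
$$\limsup_{N\to\infty}\Pi_N(M\nu^{-1/2})\le CM^{-2}.$$
*If in addition $\partial S$ has finitely many corners and bounded curvature between them, then $P\{D_\nu>C(\nu^{-1}\log\nu)^{2/3}\}=O(\nu^{-\lambda})$.*

(b) *For every estimator and every sequence $0<\delta_\nu\to0$, there is a notched stadium $S\in\mathcal B(1)$ for which $\limsup_N\Pi_N(\delta_\nu\nu^{-1/2})=1$.*

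**Theorem 3.3.** *Let $d\ge2$ and $\psi_\nu=\{\log\log\nu/(\nu\log\nu)\}^{1/d}$.*

(a) *Let $S$ be any convex body in $\mathbb R^d$ and assume $(\mathrm C_f)$. There is a constant $C=C(S)$ such that the estimator of section 2.3 satisfies, for all $M>0$,*
$$\limsup_{N\to\infty}\Pi_N(M\psi_\nu)\le CM^{-d}.$$

(b) *There are a constant $c=c(d)>0$ and a probability distribution on convex bodies such that, for every estimator, almost every $S$ satisfies*
$$\lim_{N\to\infty}\Pi_N(c\,\psi_\nu)=1.$$

(c) *For every estimator and every sequence $0<\delta_\nu\to0$, there is a convex body $S$ for which $\limsup_\nu P(D_\nu>\delta_\nu\nu^{-1/d})=1$.*

Parts (a) and (b) identify the rate up to a constant. Part (c) shows that exceptional intensities must be allowed in any rate faster than $\nu^{-1/d}$.

The following heuristic, which is not used in the proofs, explains the logarithms when $d=2$. A cut of depth $\rho$ involving turning angle $b$ removes area about $\rho^2/b$. If it could be at any of $m$ places, it stays hidden while that area is below about $\nu^{-1}\log m$. A boundary that hides something at each of $\log\nu$ scales can afford only $b\approx1/\log\nu$. Hence $\rho^2\approx\log m/(\nu\log\nu)$. A notch can be placed anywhere, so $m$ is a power of $\nu$. A convex set can be cut in this way only at an existing corner, so $m\approx\log\nu$.

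## 4. Proofs of the lower bounds

**4.1. Preliminaries.** Write $P_S$ for the law of the data when $f$ is the indicator of $S$.

**Lemma 4.1.** *Let $S$ be a random compact subset of a fixed compact set $S_0$, with $|S_0\setminus S|\le w$. Suppose $S$ falls in each of $m$ families with probability $1/m$, and that boundaries of members of different families are more than $2\epsilon$ apart in Hausdorff distance. Then every estimator satisfies $E\,P_S(D_\nu\le\epsilon)\le e^{\nu w}/m$.*

*Proof.* We have $dP_S/dP_{S_0}=e^{\nu|S_0\setminus S|}1(\mathcal X\subseteq S)\le e^{\nu w}$. Draw $S_i$ from the conditional law of $S$ given the $i$th family. The events $E_i=\{d_H(\widehat\Gamma_\nu,\partial S_i)\le\epsilon\}$ are disjoint, so $\sum_iP_{S_i}(E_i)\le e^{\nu w}$. Take expectations and divide by $m$. ∎

**4.2. Notches.** Start with the stadium about the segment $[-1,2]\times\{-1\}$. The $j$th notch is an isosceles triangle cut from its upper side, with depth $\rho_j$ and slopes $\pm b_j$, where $b_j\le1$. Its area is $\rho_j^2/b_j$. Its base, of length $2\rho_j/b_j$, is chosen uniformly from
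$$m_j=\lfloor b_j/\{4j(j+1)\rho_j\}\rfloor$$
disjoint closed subintervals of $(1/(j+1),1/j)$, independently for different $j$. If $\sum b_j<\infty$, the resulting closed set $S$ is in $\mathcal B(1)$.

Condition on all notches except the $j$th. The open disc of radius $\rho_j$ about a possible tip of that notch is interior to $S$ whenever the notch is placed elsewhere. Different placements therefore give boundaries at least $\rho_j$ apart, and Lemma 4.1 yields
$$E\,P_S(D_\nu\le\rho_j/3)\le m_j^{-1}\exp(\nu\rho_j^2/b_j). \tag{4.1}$$

*Proof of Theorem 3.1.* Take $b_j=\min(\theta_j/2,2^{-j})$ and $\rho_j=\{b_j\log\nu_j/(4\nu_j)\}^{1/2}$. Choose the increasing integers $\nu_j\ge2^j$ so large that $m_j\ge\nu_j^{1/3}$ and $\delta_{\nu_j}\le b_j^{1/2}/6$. At $\nu=\nu_j$ the tolerance in the theorem is at most $\rho_j/3$, and the right-hand side of (4.1) is at most $\nu_j^{-1/12}$. These bounds are summable, so $P_S(D_{\nu_j}\le\rho_j/3)\to0$ for almost every $S$. ∎

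*Proof of Theorem 3.2(b).* Cut notches only for $j$ in disjoint blocks $J_k\le j<kJ_k$, where $k\ge2$. In the $k$th block put $b_j=1/(k^2j)$ and $\rho_j=2^{-j/2}/(4k)$. Then $\sum b_j\le\sum_kk^{-2}(1+\log k)<\infty$. Choose $J_k$ so large that $m_j\ge2^{j/3}$ throughout the block, and $\delta_\nu\le1/(12k)$ for $\nu\ge2^{J_k}$.

If $j$ is in a block and $2^j\le\nu<2^{j+1}$, then $\delta_\nu\nu^{-1/2}\le\rho_j/3$, and the right-hand side of (4.1) is at most $2^{-j/3}e^{j/8}\le2^{-j/12}$. Hence the sum of $\nu^{-1}P_S(D_\nu\le\delta_\nu\nu^{-1/2})$ over all such $\nu$ is finite for almost every $S$. For such $S$, and $N=2^{kJ_k}$, the $k$th block alone gives $\Pi_N(\delta_\nu\nu^{-1/2})\ge1-k^{-1}-o(1)$ as $k\to\infty$. ∎

**4.3. Repeated truncation.** A *corner* will be a point $z$ together with linearly independent vectors $u_1,\dots,u_d$ of length at most 1. Put $\xi_i(y)=\langle u_i,z-y\rangle$, and let $\bar u$ and $\bar\xi$ be the averages of the $u_i$ and the $\xi_i$. The simplex
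$$T(z,s)=\{y:\ \xi_1,\dots,\xi_d\ge0,\ \bar\xi\le s\}$$
has volume $(ds)^d/\{d!\,|\det(u_1,\dots,u_d)|\}$.

*Cutting* $z$ at depth $\rho$ means intersecting the current polytope with $\{\bar\xi\ge\rho\}$. This creates $d$ new corners. The $k$th is at the point $z_k$ where $\xi_k=d\rho$ and the other $\xi_i$ vanish. Its vectors are those of $z$ with $u_k$ replaced by $\bar u$, so its determinant is $1/d$ times that of $z$. We *reserve* for it the simplex $T(z_k,\rho/3)$. In the coordinates of $z$, every point of this simplex satisfies
$$0\le\xi_i\le d\rho/3\ \ (i\ne k),\qquad \xi_k\ge2d\rho/3,\qquad\rho\le\bar\xi\le(d+3)\rho/3. \tag{4.2}$$
So the $d$ new simplices are disjoint and lie in $T(z,(d+3)\rho/3)$. None contains the centre of the new facet, where all the $\xi_i$ equal $\rho$.

Fix positive depths with $\rho_0=1$ and $\rho_{j+1}\le\rho_j/(d+3)$. Start with the cube $[0,d]^d$. Generation 0 consists of the corner at the origin, with vectors $-e_1,\dots,-e_d$ and reserved simplex $T(0,\rho_0/3)$. Put $n_g=(d^g-1)/(d-1)$. At times $n_g<j\le n_{g+1}$, cut the $d^g$ corners of generation $g$ in uniformly random order, using depth $\rho_j$ at time $j$. The orders for different generations are independent.

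By induction and (4.2), the following hold at every stage. The polytope lies in the cone $\{\xi_1,\dots,\xi_d\ge0\}$ of each uncut corner, and contains that corner's reserved simplex. The reserved simplices of uncut corners are disjoint. When a corner is cut, the part removed and the new reserved simplices lie inside its own reserved simplex.

Let $S$ be the intersection of all the polytopes. It is a convex body. Since $d^g\le dj$ when generation $g$ is being cut, the total volume removed from time $j$ onwards is at most $C_0j\rho_j^d$, where $C_0=C_0(d)$.

Condition on the cuts before time $j$. There are $m_j=n_{g+1}-j+1$ equally likely candidates $z$ for the next cut. If $z$ is chosen then $h_S(\bar u)\le\langle\bar u,z\rangle-\rho_j$. If not, $z$ is cut later and the centre of the resulting facet is never removed, so $h_S(\bar u)\ge\langle\bar u,z\rangle-\rho_{j+1}$. Different choices therefore give boundaries at least $4\rho_j/5$ apart. For $j\ge2$, Lemma 4.1 now gives
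$$E\,P_S(D_\nu\le\rho_j/3)\le\frac{j^{1/2}}{m_j}\qquad\text{whenever }\ \nu\le\nu_j:=\frac{\log j}{2C_0j\rho_j^d}. \tag{4.3}$$

*Proof of Theorem 3.3(b).* Take $\rho_j=(d+3)^{-j}$, so that $\nu_j/\nu_{j-1}\to(d+3)^d$. For large $j$ and $\nu_{j-1}<\nu\le\nu_j$ we have $\log\nu\asymp j$, and so $\rho_j/3\ge c\psi_\nu$ with $c=c(d)>0$. The sum of $\nu^{-1}$ over this range is bounded. Consequently,
$$E\sum_\nu\frac{P_S(D_\nu\le c\psi_\nu)}{\nu\log\nu}\le C+C\sum_j\frac1{j^{1/2}m_j}\le C+C\sum_{g\ge0}d^{-(g-1)/2}(1+g\log d)<\infty.$$
The series on the left thus converges for almost every $S$. By Kronecker's lemma, $(\log N)^{-1}\sum_{\nu\le N}\nu^{-1}P_S(D_\nu\le c\psi_\nu)\to0$. ∎

*Proof of Theorem 3.3(c).* For $j\ge2$, choose $\rho_j$ successively so small that the $\nu_j$ are increasing integers and $\delta_{\nu_j}\le\frac13\{\log j/(2C_0j)\}^{1/d}$. Then $\delta_{\nu_j}\nu_j^{-1/d}\le\rho_j/3$. When $j=n_g+1$ we have $m_j=d^g\ge j$, and the bound in (4.3) is at most $d^{-g/2}$. This is summable in $g$, so the conclusion holds for almost every $S$. ∎

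## 5. Proof of Theorem 3.2(a)

**5.1. Preliminaries, and summary of proof.** We use the notation of section 2.2. We show here that the true support is plausible with high probability. Section 5.2 shows that two plausible regular sets are close, and section 5.3 that the true support is regular at most intensities.

A convex subset of $S$ with area at least $v$ contains a triangle of area at least $v/4$. Since $S$ is bounded, the inradius of that triangle is at least a constant multiple of $v$. Shrink the triangle by the factor $\frac12$ about its incentre, and round its vertices to the lattice $\nu^{-2}\mathbb Z^2$. For large $\nu$ the result is interior to the original triangle and has area at least $v/20$. There are $O(\nu^{12})$ lattice triangles in $S$, so
$$P(S\text{ is not plausible})=O(\nu^{12}e^{-\nu v/20})=O(\nu^{-\lambda}). \tag{5.1}$$

**5.2. Extrapolation into a wedge.**

**Lemma 5.1.** *There are constants $\epsilon_0,C>0$, depending only on $\Lambda$, with the following property. If $S_1$ and $S_2$ are plausible and $r$-regular, and $r\le\epsilon_0\ell$, then $d_H(\partial S_1,\partial S_2)\le Cr$.*

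*Proof.* By plausibility, neither $S_1\setminus S_2$ nor $S_2\setminus S_1$ contains a parallelogram of area $v$. Fix $z\in\partial S_1$, and let $\omega_1,\omega_2$ be wedge functions for the two sets in the disc of radius $\ell$ about $z$. Both are Lipschitz with constant $\Lambda_1=(1+\Lambda^2)^{1/2}$. Use coordinates in which $\omega_1=y-\gamma(x)$ and $z$ has abscissa 0. Put
$$a=\ell/(2\Lambda_1),\qquad p(x)=(x,\gamma(x)),\qquad\phi(x)=\omega_2(p(x)).$$
Then $|p(0)-z|\le r$. If $\epsilon_0$ is small, all points used below lie in the disc.

We claim that

(A) each subinterval of $[-a,a]$ of length $a/12$ contains a point where $|\phi|\le52\Lambda_1^2r$.

If not, $\phi$ has constant sign on such a subinterval, and $\gamma$ is linear on one half of it. Suppose $\phi$ is positive. Over that half, the points lying between $2r$ and $2r+48\Lambda_1r$ below the graph of $\gamma$ form a parallelogram of area $v$. On it $\omega_1<-r$ and $\omega_2>r$, so it lies in $S_1\setminus S_2$. If $\phi$ is negative, the corresponding parallelogram above the graph lies in $S_2\setminus S_1$. Both are impossible, which proves (A).

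If $\gamma$ has a knot in $[-a/2,a/2]$, call it $x_0$ and put $I=[-a,a]$. Otherwise put $x_0=0$ and $I=[-a/2,a/2]$. Then $x_0$ divides $I$ into intervals $I_-$ and $I_+$, of length at least $a/2$, on each of which $p$ is affine. Changing the signs of $\omega_2$ and $\phi$ if necessary, which preserves (A), we may write $\omega_2=\max(\alpha_1,\alpha_2)$. Here the $\alpha_i$ are affine and $1\le|\nabla\alpha_i|\le\Lambda_1$.

On a subinterval of $I_\pm$ of length $a/4$ we have $\phi=\alpha_{i_\pm}\circ p$, for some index $i_\pm$. Applying (A) to the outer thirds of that subinterval shows that $\alpha_{i_\pm}\circ p=O(r)$ throughout $I_\pm$. In particular $\phi\ge-Cr$ on $I$. Also by (A), there are points $x_-$ and $x_+$ of $I$, within $a/12$ of its respective ends, where $\phi=O(r)$.

Next we show that $\phi(x_0)\le Cr$. If $i_-\ne i_+$, then both $\alpha_1$ and $\alpha_2$ are $O(r)$ at $p(x_0)$, as required. If $i_-=i_+$, the points $p(x_-),p(x_0),p(x_+)$ lie within $O(r)$ of one line, so they span a triangle of area $O(r\ell)$. Since $x_+-x_-\ge a/2$, the point $p(x_0)$ is then within $O(r)$ of the chord joining the other two. By convexity $\omega_2\le Cr$ on that chord, and the bound follows.

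As $\phi$ is convex on $I_-$ and on $I_+$, we conclude that $\phi(0)=O(r)$, and so $|\omega_2(z)|\le Cr$. Moving from $z$ a distance $(C+2)r$ each way along the second axis of the coordinate system of $\omega_2$, we reach one point in $S_2$ and one outside it. Thus $z$ is within $(C+2)r$ of $\partial S_2$. The roles of the two sets can be exchanged. ∎

Together with (P), the lemma shows that
$$D_\nu\le Cr\quad\text{if $S$ is plausible and $r$-regular, and }\ v\le r\le\tfrac12(\epsilon_0v)^{1/2}. \tag{5.2}$$

**5.3. Counting irregular scales.** Cover $\partial S$ by finitely many of the neighbourhoods in the definition of $\mathcal B(\Lambda)$. For small $\ell$, each disc of radius $\ell$ that meets $\partial S$ lies in one of them. Discs that miss $\partial S$ satisfy the regularity condition trivially.

Let $g$ be the function for one neighbourhood, and let $\mu=|g''|$, with total mass $\|\mu\|$. If $I$ is an open interval and $x_0\in I$, the piecewise linear interpolant of $g$ at $x_0$ and the ends of $I$ is $\Lambda$-Lipschitz. By the Green's function formula for interpolation error, it differs from $g$ on $I$ by at most $\int_I|x-x_0|\,d\mu$. Hence $S$ is $r$-regular provided that, for each of the finitely many measures $\mu$,
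$$\text{every open interval $I$ of length $2\ell$ contains a point $x_0$ with }\int_I|x-x_0|\,d\mu\le r. \tag{5.3}$$

Suppose there are finitely many corners and curvature is bounded between them. The neighbourhoods can then be chosen so that $\mu$ has a bounded density apart from at most one atom. Taking $x_0$ at the atom, if it lies in $I$, makes the integral $O(\ell^2)$. So (5.3) holds when $r$ is a large multiple of $v^{2/3}$. The second assertion of Theorem 3.2(a) follows from (5.1) and (5.2).

In general, let $Q(y)=\inf\{x:\mu(-\infty,x]\ge y\}$ for $0<y<\|\mu\|$. Given $b>0$, put $b_i=2^ib$ for $i\ge0$. Call the numbers $Q((k+1)b_i)-Q(kb_i)$, for those integers $k$ for which they are defined, the *$i$-gaps*. There are at most $\|\mu\|/b_i$ of them.

**Lemma 5.2.** *If for every $i\ge0$ no $i$-gap lies in $[4^{-i}\ell,2\ell]$, then the integral in (5.3) can be made at most $13b\ell$.*

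*Proof.* Assume $\mu(I)>0$. Let $\theta\pm m$ be the ends of the interval $Q^{-1}(I)$, and take $x_0=Q(\theta)$. Put $G(y)=Q(\theta+m-y)-Q(\theta-m+y)$ for $0<y<m$, and $G(y)=0$ for $y\ge m$. Then $G$ is nonincreasing, $G\le2\ell$, and $\int_I|x-x_0|\,d\mu=\int_0^\infty G$.

If $b_i<m$, then $G(b_i)-G(b_{i+1})$ is the sum of the increments of $Q$ over two subintervals of $[\theta-m+b_i,\theta+m-b_i]$, each of length at most $b_i$. Round their ends outwards to multiples of $b_i$. The new ends remain in $(\theta-m,\theta+m)$, so the sum is bounded by at most four $i$-gaps, each less than $2\ell$. By hypothesis each is then less than $4^{-i}\ell$. Summing over levels gives $G(b_i)\le\frac{16}3\,4^{-i}\ell$, and so
$$\int_0^\infty G\le2b\ell+\sum_{i\ge0}b_iG(b_i)\le13b\ell.\qquad∎$$

Now fix $M$ and $N$, and take
$$r=M\nu^{-1/2},\qquad\ell=\ell_\nu=B_1M^{-1}\nu^{-1/2}\log\nu,\qquad b=M^2/(13B_1\log N).$$
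Then $13b\ell_\nu\le r$ for $\nu\le N$, and the gaps do not depend on $\nu$. Since $\nu^{1/4}\ell_\nu$ is eventually decreasing, the values of $\nu$ for which a given $i$-gap lies in $[4^{-i}\ell_\nu,2\ell_\nu]$ satisfy $\sum\nu^{-1}\le C(1+i)$. Hence, for some $\nu_0$ not depending on $N$,
$$\sum_{\nu_0\le\nu\le N}\nu^{-1}\,1(S\text{ is not }M\nu^{-1/2}\text{-regular})\le C\sum_{i\ge0}\frac{1+i}{2^ib}\le CM^{-2}\log N.$$
With (5.1) and (5.2), and after rescaling $M$, this completes the proof. ∎

## 6. Proof of Theorem 3.3(a)

**6.1. Preliminaries, and summary of proof.** Write $K$ for the true support, and take $v=v_\nu$ and $r=r_\nu$ from (2.1). Choose the origin so that $a\mathbb B\subseteq K\subseteq A\mathbb B$, where $\mathbb B$ is the unit ball and $a>0$. Constants depend only on $d,a,A$, and those with subscript $d$ only on $d$. We drop the subscript $K$ from $h$, $\mathcal C$ and $V$, and write $\Delta_u(y)=h(u)-\langle u,y\rangle$.

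Contracting a cap towards a point $y_0\in K$ with $\Delta_u(y_0)=0$ shows that, for any convex body,
$$V(u,\alpha s)\le\alpha^dV(u,s)\qquad(\alpha\ge1). \tag{6.1}$$
Thus the *sharpness* $\beta(u,s)=s^d/V(u,s)$ is nondecreasing in $s>0$. It is also continuous.

We shall show that when $R_\nu(K)$ is large, the sharpness crosses some level, for a set of directions of substantial volume, at heights determined by $\nu$. Each direction can cross each level only once. This limits the number of scales at which $R_\nu(K)$ is large.

**Lemma 6.1.** *For $u\ne0$ and $s>0$, let $W(u,s)$ be the set of $w$ such that $|\langle w,y-y'\rangle|\le s/4$ for all $y,y'\in\mathcal C(u,s)$. Then $|W(u,s)|\ge c_d\,\beta(u,s)$. Each $w\in W(u,s)$ satisfies $|w|\le C(s+|u|)$ and, for all $t\ge s$,*
$$\mathcal C(u,t/2)\subseteq\mathcal C(u+w,t)\subseteq\mathcal C(u,2t),\qquad2^{-d}\le\frac{\beta(u+w,t)}{\beta(u,t)}\le2^d.$$

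*Proof.* By John's theorem, $\mathcal C(u,s)$ lies in a translate of a centred ellipsoid $E$ with $|E|\le d^dV(u,s)$. Then $W(u,s)\supseteq(s/8)E^\circ$, where the polar ellipsoid satisfies $|E^\circ|\,|E|=|\mathbb B|^2$. This gives the volume bound.

Let $w\in W(u,s)$. Contraction towards $y_0$ shows that
$$|\langle w,y-y_0\rangle|\le\tfrac14\max\{s,\Delta_u(y)\}\qquad(y\in K). \tag{6.2}$$
Taking $y\in a\mathbb B$ bounds $|w|$. Put $\kappa(w)=\max_{y\in K}\{\langle w,y-y_0\rangle-\Delta_u(y)\}$. Then
$$h(u+w)=h(u)+\langle w,y_0\rangle+\kappa(w),\qquad\Delta_{u+w}(y)=\Delta_u(y)-\langle w,y-y_0\rangle+\kappa(w), \tag{6.3}$$
and $0\le\kappa(w)\le s/4$ by (6.2). So $\Delta_u(y)\le t/2$ implies $\Delta_{u+w}(y)\le t$, while $\Delta_u(y)>2t$ implies $\Delta_{u+w}(y)\ge\frac34\Delta_u(y)>t$. These are the two inclusions. The bounds on $\beta$ follow from (6.1). ∎

**6.2. Plausibility of the true support.**

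**Lemma 6.2.** *$P(K\text{ is not plausible})=O(1/\log\nu)$.*

*Proof.* The data are almost surely interior to $K$, and $\mathcal X$ is empty with exponentially small probability. In the remaining case of implausibility there is a unit vector $u$ for which $s=h(u)-\max_i\langle u,X_i\rangle$ satisfies $r\le s\le2A$ and $V:=V(u,s)\ge v$.

For $w\in W(u,s/3)$, the cap $\mathcal C(u+w,s/3)$ lies in $\mathcal C(u,2s/3)$ and so contains no data. It contains $\mathcal C(u,s/6)$ and so has volume at least $6^{-d}V$. These vectors $u+w$ fill a set of volume at least $cr^d/V$ in a fixed ball.

Let $Z(u')$ be the volume of $\{y\in K:\langle u',y\rangle>\max_i\langle u',X_i\rangle\}$. We have shown that
$$\int_{|u'|\le C}Z(u')\,1\{Z(u')\ge6^{-d}v\}\,du'\ge cr^d.$$
On the other hand, $(\mathrm C_f)$ gives $P\{Z(u')\ge z\}\le e^{-\nu z}$ for each $u'\ne0$. By Markov's inequality, the displayed event has probability at most
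$$Cr^{-d}\,v\exp(-6^{-d}\nu v)=C/\log\nu.\qquad∎$$

**6.3. Missing tips.** Given $x\ne0$ and $0<\rho\le\frac12$, put
$$H=\{u:\langle u,x\rangle=1\},\qquad U=\{u\in H:h(u)\le1-\rho/2\}.$$
Call $x$ a *tip of height $\rho$ and volume $v_1$* if $\min_Hh=1-\rho$ and $V(u,\rho)\le v_1$ for all $u\in U$. In that case $U$ is compact, and $1/(2A)\le|u|\le1/a$ on $U$.

**Lemma 6.3.** *There are constants $c_1,C_1>0$ such that the following holds for large $\nu$. If $L$ is confusable with $K$ and overhangs $K$, and $\delta=d_H(K,L)\ge C_1r$, then there is a tip of height $\rho\ge c_1\delta$ and volume $C_1v$.*

*Proof.* By (6.1), $V(u,a/2)\ge(a/4A)^d|K|>v$ for all unit vectors $u$ when $\nu$ is large. Confusability therefore forces $h_L\ge h-a/2$ on the unit sphere, so $L\supseteq(a/2)\mathbb B$. Also $L\subseteq(A+\delta)\mathbb B$. At a unit vector where $h_L-h=\delta$,
$$v\ge V_L(u,\delta)\ge\{\delta/(2A+2\delta)\}^d\,|L|.$$
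Hence $\delta\le Cv^{1/d}\to0$.

Let $\alpha$ be the least number with $L\subseteq\alpha K$. Then $\delta/A\le\alpha-1\le\delta/a$. Take $x\in L\cap\partial(\alpha K)$ and $\rho=1-1/\alpha$, so that $\rho\asymp\delta$. For $u\in H$ we have $1\le\alpha h(u)$, with equality at a suitably scaled outer normal to $\alpha K$ at $x$. So $\min_Hh=1-\rho$.

Let $u\in U$. Since $x\in L$, we have $h_L(u)-h(u)\ge\rho/2$, and this is at least $r|u|$ if $C_1$ is large. Confusability gives $V_L(u,\rho/2)\le v$.

Next, $K\subseteq L+\delta\mathbb B\subseteq\alpha'L$, where $\alpha'=1+2\delta/a$. If $y\in\mathcal C(u,\rho)$, then $y/\alpha'\in L$ and
$$h_L(u)-\langle u,y/\alpha'\rangle\le h(u)+\delta|u|-\{h(u)-\rho\}/\alpha'\le C\rho.$$
So $V(u,\rho)\le(\alpha')^dV_L(u,C\rho)\le Cv$, by (6.1). Enlarging $C_1$ if necessary completes the proof. ∎

The next lemma is the main geometric step. It says that beneath a missing tip, some cap fails to be conical.

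**Lemma 6.4.** *Let $x$ be a tip of height $\rho$ and volume $v_1$. There is $u\in U$ such that*
$$\beta(u,\epsilon\rho)\le2^{-2d-3}\,\beta(u,\rho),\qquad\text{where }\ \epsilon=c_d\,V(u,\rho)/v_1<1.$$

*Proof.* Define
$$F(u)=\int_K\exp\{(\langle u,y\rangle-1)/\rho\}\,dy.$$
For $u\in U$ we have $h(u)\le1$, so (6.1) gives
$$F(u)\le\sum_{k\ge0}e^{-k}(k+1)^d\,V(u,\rho)\le C_dv_1.$$
Let $u$ minimise $h-\rho F/(4C_dv_1)$ over $U$. The subtracted term lies between 0 and $\rho/4$, so $h(u)\le1-3\rho/4$. Write $\mathcal C=\mathcal C(u,\rho)$ and $V=|\mathcal C|$.

Since $d\ge2$, we can choose $w$ orthogonal to $x$ and scaled so that $\max_{y\in\mathcal C}|\langle w,y\rangle|=\rho/8$. Then $w\in W(u,\rho)$. Put $\tau=2^{-3d-3}$. By (6.2) and (6.3), $h(u\pm\tau w)\le h(u)+3\tau\rho/8$, so $u\pm\tau w\in U$. Minimality, and the inequality $e^t+e^{-t}-2\ge t^2$, now give
$$h(u+\tau w)+h(u-\tau w)-2h(u)\ge\frac{\rho}{4C_dv_1}\int_{\mathcal C}\frac{\tau^2\langle w,y\rangle^2}{\rho^2}\,e^{(\langle u,y\rangle-1)/\rho}\,dy. \tag{6.4}$$
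On $\mathcal C$ the exponential is at least $e^{-2}$. Contract $\mathcal C$ by the factor $\frac14$ towards a point where $|\langle w,y\rangle|$ is greatest. This gives a subset of volume $4^{-d}V$ on which $|\langle w,y\rangle|\ge\rho/16$. The right-hand side of (6.4) is therefore at least $\epsilon\rho$, where $\epsilon=c_dV/v_1$ and $0<c_d<1$.

By (6.3), the left-hand side equals $\kappa(\tau w)+\kappa(-\tau w)$. Hence some $y\in K$ satisfies
$$\tau|\langle w,y-y_0\rangle|\ge\Delta_u(y)+\epsilon\rho/2.$$
If $\Delta_u(y)>\epsilon\rho$, move $y$ towards $y_0$ until $\Delta_u(y)=\epsilon\rho$. In either case we obtain $y_1\in\mathcal C(u,\epsilon\rho)$ with $\tau|\langle w,y_1-y_0\rangle|\ge\epsilon\rho/2$.

The set $\mathcal C'=y_0+\epsilon(\mathcal C-y_0)$ also lies in $\mathcal C(u,\epsilon\rho)$, and $\langle w,\cdot\rangle$ varies by at most $\epsilon\rho/4$ on it. So the sets
$$\tfrac12\,\mathcal C'+\tfrac12\{y_0+k\tau(y_1-y_0)\},\qquad k=1,\dots,1/\tau,$$
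are disjoint. By convexity they lie in $\mathcal C(u,\epsilon\rho)$, and each has volume $2^{-d}\epsilon^dV$. Thus $V(u,\epsilon\rho)\ge2^{2d+3}\epsilon^dV$, which is the assertion. ∎

**6.4. Counting intensities.** Fix $M\ge\max(C_1,1)$ and $N$, and put $t=c_1^dM^d/(C_1\log N)$. For $i\ge0$ define levels, and the heights at which they are crossed, by
$$b_i=2^{i-d-1}t,\qquad\sigma_i(u')=\inf\{s>0:\beta(u',s)\ge b_i\}.$$
These do not depend on $\nu$.

Suppose $\nu_0\le\nu\le N$ and $R_\nu(K)>Mr_\nu$, where $\nu_0$ is large enough for Lemma 6.3. That lemma gives a tip of volume $v_1=C_1v_\nu$ whose height satisfies $\rho^d\ge tv_1$. Take $u$ and $\epsilon$ from Lemma 6.4. Since $\beta(u,\rho)\ge\rho^d/v_1\ge t$, there is $i\ge0$ with $2^it\le\beta(u,\rho)<2^{i+1}t$. It follows that
$$tv_1\le\rho^d\le2^{i+1}tv_1,\qquad\epsilon=\frac{c_d\,\rho^d}{v_1\beta(u,\rho)}\ge c_d\,2^{-i-1}. \tag{6.5}$$

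We have $\beta(u,\rho)\ge2^{d+1}b_i$, while Lemma 6.4 gives $\beta(u,\epsilon\rho)\le2^{-d-1}b_i$. Choose $s\in[\epsilon\rho,\rho]$ with $\beta(u,s)=2^{-d-1}b_i$. By Lemma 6.1, the set $u+W(u,s)$ has volume at least $c\,2^it$ and lies in a fixed ball $C_2\mathbb B$. By the same lemma, each $u'$ in it satisfies
$$\beta(u',s)\le b_i/2,\qquad\beta(u',\rho)\ge2b_i.$$
For these $u'$ we have $\epsilon\rho\le\sigma_i(u')\le\rho$. So, by (6.5),
$$c\,2^{-id}\,t\,v_\nu\le\sigma_i(u')^d\le C\,2^i\,t\,v_\nu. \tag{6.6}$$
We have proved that, for $\nu_0\le\nu\le N$,
$$1\{R_\nu(K)>Mr_\nu\}\le\sum_{i\ge0}\frac C{2^it}\int_{C_2\mathbb B}1\{(6.6)\text{ holds}\}\,du'.$$

For fixed $i$ and $u'$, condition (6.6) confines $v_\nu$ to an interval whose ends have ratio at most $C\,2^{i(d+1)}$. Since $\nu^{1/2}v_\nu$ is decreasing, the corresponding values of $\nu$ satisfy $\sum\nu^{-1}\le C(1+i)$. Exchanging sums and integral, we obtain
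$$\sum_{\nu_0\le\nu\le N}\nu^{-1}\,1\{R_\nu(K)>Mr_\nu\}\le\frac Ct\sum_{i\ge0}\frac{1+i}{2^i}\le CM^{-d}\log N. \tag{6.7}$$

Finally, suppose $K$ is plausible and $R_\nu(K)\le Mr_\nu$. By (P), the estimator is the boundary of a plausible body $\widehat K$ with $R_\nu(\widehat K)\le2Mr_\nu$. By (2.2), $d_H(\widehat K,K)\le2Mr_\nu$. The Hausdorff distance between convex bodies equals that between their boundaries (Schneider, 2014, Lemma 1.8.1), so $D_\nu\le2Mr_\nu$.

Lemma 6.2 and (6.7) therefore give $\limsup_N\Pi_N(2Mr_\nu)\le CM^{-d}$. Since $r_\nu=B_2^{1/d}\psi_\nu$, this proves Theorem 3.3(a) for all sufficiently large $M$. For smaller $M$ it holds on increasing $C$. ∎
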